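# How Long Does the Mean-Sigma Stochastic Approximation Algorithm Stall?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean-sigma algorithm takes a zero step whenever the current noisy function value exceeds the mean of the previous $m$ values by more than a margin $\hat\sigma$. We determine how long it can stand still when the noise is independent and identically distributed. For Gaussian noise, the probability that $N$ consecutive noise values pass this test is found up to a factor $1+o(1)$. If the objective values stay bounded, the longest stall among the first $n$ iterations is then almost surely, for large $n$, one of two explicit integers. First order laws are obtained for densities with stretched exponential, polynomial and logarithmic tails. At zero margin the probability is $((m+1)/2+o(1))^N/N!$ for every sufficiently regular positive density with a logarithmic moment of order greater than $m-1$. The threshold $m-1$ is sharp.

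**Key words.** stochastic approximation, adaptive step size, zero step, persistence probability, moving average, longest run

## 1 Introduction

We consider minimization of a function $f$ whose values are observed with noise,

$$F_k=f(x_k)+\xi_k,\qquad x_{k+1}=x_k+a_kd_k ,$$

where $d_k$ is a search direction and $a_k\ge 0$ is a step size. The method of Robbins and Monro, [1], fixes the steps in advance, while Kesten, [2], adapts them to observed sign changes. The mean-sigma algorithm of Kresoja, Lužanin and Stojkovska, [3], adapts them to the last $m$ function values. A variant based on order statistics is given in [4].

A distinctive feature of [3] is the zero step. That paper argues that runs of zero steps have positive probability and are almost surely finite, and its experiments interrupt them at an empirically chosen length. We call such a run a *stall* and ask how long stalls last.

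During a stall the iterate does not move, so the objective drops out of the step size rule. What remains is the probability

$$q_N=P(Y_1>\hat\sigma,\dots,Y_N>\hat\sigma),\qquad Y_k=\xi_k-\frac1m\sum_{j=1}^m\xi_{k-j}. \tag{1}$$

This is a persistence probability of a moving average whose coefficients sum to zero, which is the degenerate case of the existing theory.

For $m=1$ and $\hat\sigma=0$ one has $q_N=1/(N+1)!$, see [5, 6], and the longest run is studied in [7]. For $m=1$, a margin amounts to a linear trend, as in [8]. Explicit formulas for order one moving averages with uniform or Laplace noise are given in [9]. For general $m$, Aurzada, Mukherjee and Zeitouni, [10], show that a vanishing sum of coefficients is exactly the case in which the decay is faster than exponential, but they give no rate. For Gaussian noise and $\hat\sigma=0$, the results of Feldheim, Feldheim and Nitzan, [11], give $-\log q_N\asymp N\log N$ with unspecified constants. At positive levels, the exponential rate is shown to be infinite in [12].

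In this paper $m$ is fixed, the noise is i.i.d., and the following results are proved.

- For Gaussian noise and each $\hat\sigma\ge0$, we give an explicit asymptotic equivalent of $q_N$ (Theorem 3.2).
- For $\hat\sigma=0$, we show that $(N!\,q_N)^{1/N}\to(m+1)/2$ for all continuous positive densities with a monotone integrable majorant and a logarithmic moment of order above $m-1$. Below this order, even the power of $N!$ can change (Theorem 3.1).
- For $N(0,\sigma^2)$ noise, $\hat\sigma>0$ and bounded $f(x_k)$, the longest stall among the first $n$ iterations is almost surely

$$\Big\lfloor \Big(\frac{6(m+1)^2\sigma^2}{\hat\sigma^2}\log n\Big)^{1/3}-\frac{2m+1}{3}+o(1)\Big\rfloor .$$

- For every continuous noise law, the longest stall is at most $(m+o(1))\log n/\log\log n$, and the constant $m$ cannot be improved (Theorem 3.3).

Section 2 collects the assumptions and two known theorems. The results are stated and proved in Section 3. Section 4 contains an example and consequences for the correction rule of [3], and Section 5 concludes.

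## 2 Preliminaries

For $k\ge m$, the algorithm of [3] sets

$$a_k=0\quad\text{if and only if}\quad F_k>\frac1m\sum_{j=1}^mF_{k-j}+\hat\sigma . \tag{2}$$

Otherwise it takes a positive step from a geometric or a harmonic type sequence. The sizes of the positive steps and the directions play no role below. The algorithm uses $\hat\sigma>0$, but in (1) we also allow $\hat\sigma=0$.

A *stall of length $N$ at $k$* is the event $a_k=\dots=a_{k+N-1}=0$. We denote by $L_n$ the greatest length of a stall at some $k$ with $m\le k\le n$.

The variables $\xi_k$, $k\in\mathbb Z$, are i.i.d. with a continuous distribution. In each of the following assumptions they have a continuous positive density $p$, and limits refer to $|x|\to\infty$.

**N0** $p(x)\le\bar p(|x|)$ for a bounded, integrable, nonincreasing function $\bar p$.

**N1** $-\log p(x)\sim c|x|^\beta$, with $c,\beta>0$.

**N2** $p(x)=|x|^{-1-\gamma+o(1)}$, with $\gamma>0$.

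**N3** $p(x)\asymp |x|^{-1}(\log|x|)^{-s}$, with $s>1$.

Each of N1–N3 implies N0. We use two classical results.

**Theorem 2.1** (Szegő, see [13]) *Let $P(z)=\prod_i(1-\zeta_iz)$ be a real polynomial with all $|\zeta_i|<1$, and let $b>0$. The $n\times n$ Toeplitz determinant with symbol $b^2|P|^2$ is asymptotic to $b^{2n}\prod_{i,j}(1-\zeta_i\zeta_j)^{-1}$.*

**Theorem 2.2** [14, 15] *Marginals of a log-concave density are log-concave. A variable $y\ge0$ with a log-concave density $g$ has a nondecreasing hazard rate, and $g(0)Ey\le1$, $Ey^2\le2(Ey)^2$.*

## 3 Stalls of the Mean-Sigma Algorithm

### 3.1 The Structure of a Stall

For $N\ge m$ and $K\in\mathbb R$, let $E_k(N,K)$ be the event that $Y_j>\hat\sigma+K$ for $k\le j<k+m$ and $Y_j>\hat\sigma$ for $k+m\le j<k+N$. Its probability is denoted by $q_{N,K}$.

**Lemma 3.1** *Let $k,N\ge m$. A stall of length $N$ at $k$ implies $Y_j>\hat\sigma$ for $k+m\le j<k+N$. If $|f(x_i)-f(x_j)|\le K$ for all $i,j$, then this stall implies $E_k(N,-K)$ and is implied by $E_k(N,K)$.*

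**Proof.** If $a_k=\dots=a_{j-1}=0$ and $j\ge k+m$, then $x_{j-m}=\dots=x_j$, so the test (2) at $j$ reads $Y_j>\hat\sigma$. For $j<k+m$, the values of $f$ shift the test by at most $K$. The last implication follows by induction on $j$. ∎

Put

$$\kappa=\frac{m+1}2,\quad v=\frac{\hat\sigma}{\kappa},\quad b_j=\frac{2(m-j)}{m(m+1)},\quad Z_k=\sum_{j=0}^{m-1}b_j\xi_{k-j},\quad B(z)=\sum_{j=0}^{m-1}b_jz^j .$$

The weights $b_j$ sum to one, $b_0=1/\kappa$, and

$$\kappa(1-z)B(z)=1-\frac{z+\dots+z^m}{m}. \tag{3}$$

Hence $Z_k-Z_{k-1}=Y_k/\kappa$. The event in (1) therefore says that $Z_0,\dots,Z_N$ increase with gaps larger than $v$.

By (3) and $B(1)=1$, the polynomial $B$ has no zeros in the closed unit disc. Let $\mu_k$ be the minimum and $\omega_k$ the range of the window $\xi_{k-m+1},\dots,\xi_k$. The increments of $\xi$ solve a stable linear recursion driven by the increments of $Z$, so

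$$|\xi_k-Z_k|\le C\Big(\omega_0+\max_{1\le j\le k}|Z_j-Z_{j-1}|\Big),\qquad k\ge1. \tag{4}$$

**Lemma 3.2** *On the event in (1), the sequence $\mu_0,\dots,\mu_N$ is nondecreasing, and*

$$\mu_{k+m}>\mu_k+\omega_k/m^2,\qquad 0\le k\le N-m. \tag{5}$$

*Consequently $q_N\le 1/(\lfloor N/m\rfloor+1)!$ for every continuous noise law.*

**Proof.** Each new value exceeds the mean of the preceding window, so the minima do not decrease, and $\xi_{k+1}>\mu_k+\omega_k/m$. For $2\le j\le m$, the window preceding $\xi_{k+j}$ contains $\xi_{k+1}$, and all its entries are at least $\mu_k$. Thus $\xi_{k+j}>\mu_k+\omega_k/m^2$, which proves (5). The variables $\mu_0,\mu_m,\mu_{2m},\dots$ are i.i.d., and by (5) they must increase. ∎

### 3.2 The Stall Probability for General Noise

Assume N0 and fix $0<\varepsilon<1/(4m^2)$. Divide $\mathbb R$ into half-open *cells* with endpoints $\pm((1+\varepsilon)^j-1)$, $j\ge0$. For a cell $I$, let $I'$ be its closed $m^2|I|$-neighbourhood, and put

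$$\pi_I=(1+\varepsilon)\kappa|I|\sup_{I'}p,\qquad \Pi=\sum_I\pi_I .$$

For $x\in I$ we have $\sup_{I'}p\le\bar p((|x|-1)_+/2)$. By dominated convergence, $\Pi\to\kappa$ as $\varepsilon\to0$.

Fix also $\eta\in(0,1)$, and set

$$J=\lceil N^{1-\eta}\rceil,\qquad H=(1+\varepsilon)^J-1,\qquad \delta=mP(|\xi_0|\ge H).$$

**Lemma 3.3** *There are nonnegative integers $h_-,h_+$ and $\nu_I$, where $I$ runs over the cells in $[-H,H)$, such that $m(h_-+h_+)+\sum_I\nu_I\ge N-O(J)$ and*

$$q_N\le e^{o(N)}\,\frac{\delta^{h_-+h_+}}{h_-!\,h_+!}\prod_I\frac{\pi_I^{\nu_I}}{\nu_I!}. \tag{6}$$

*Moreover, one can choose $\nu_I$ points within distance $\varepsilon|I|$ of each cell $I$ so that all chosen points are more than $v$ apart.*

**Proof.** On the event in (1), the indices $1,\dots,N$ split into consecutive segments according to whether $\mu_k<-H$, $\mu_k\in I$ for a given cell, or $\mu_k\ge H$. There are at most $(N+1)^{2J+2}=e^{o(N)}$ splittings. We bound the probability of the most likely one.

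Let $h_-$ and $h_+$ be the numbers of disjoint blocks of length $m$ that fit into the two outer segments. The block minima are i.i.d., increase by (5), and have absolute value at least $H$. This has probability at most $\delta^{h_-+h_+}/(h_-!h_+!)$.

From the segment of each cell $I$, discard the last $r=m\lceil m^2/\varepsilon\rceil$ indices, and call the remaining $\nu_I$ indices *retained*. Let $k$ be such an index. Since $\mu_{k+m}\in I$, (5) gives $\omega_k\le m^2|I|$, so $\xi_k\in I'$.

Among $j=k,k+m,\dots,k+r-m$ there is one with $\mu_{j+m}-\mu_j\le\varepsilon|I|/m^2$. For this $j$, (5) gives

$$\inf I\le\mu_k\le Z_k\le Z_j\le\mu_j+\omega_j\le\sup I+\varepsilon|I| .$$

Condition on all $\xi_j$ that are not retained. The retained $Z_k$ are a triangular affine function of the retained $\xi_k$, with diagonal $1/\kappa$. Their conditional density is therefore $\prod\kappa p(\xi_k)$. The $\nu_I$ values belonging to $I$ increase within an interval of length $(1+\varepsilon)|I|$, and integration gives (6).

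The retained $Z_k$ of any realization of the splitting serve as the required points. ∎

We use (6) together with the inequalities

$$\frac{\pi^\nu}{\nu!}\le e^{\pi z}z^{-\nu},\qquad \frac{\delta^h}{h!}\le e^{\delta z^m}z^{-mh},\qquad z>0. \tag{7}$$

For $1\le z\le N^C$ they give

$$q_N\le z^{-N}\exp\big(\Pi z+2\delta z^m+o(N)\big). \tag{8}$$

**Theorem 3.1**

*(a) Let $\hat\sigma=0$. If N0 holds and $E\log^\alpha(1+|\xi_0|)<\infty$ for some $\alpha>m-1$, then*

$$q_N=\frac{(\kappa+o(1))^N}{N!}.$$

*(b) Under N1, with $\hat\sigma>0$,* $\;-\log q_N\sim \dfrac{c}{1+\beta}\Big(\dfrac{\hat\sigma}{m+1}\Big)^\beta N^{1+\beta}$.

*(c) Under N2, with $\hat\sigma>0$,* $\;-\log q_N\sim(1+\gamma)N\log N$.

*(d) Under N3, with $\hat\sigma\ge0$,* $\;-\log q_N\sim\min\{1,s/m\}\,N\log N$.

*Parts (b)–(d) also hold for $q_{N,K}$, for every fixed $K$.*

**Proof.** We first prove the upper bounds. They extend to $q_{N,K}$ because $q_{N,K}\le q_{N-m}$.

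(a) Markov's inequality gives $\delta=O(N^{-(1-\eta)\alpha})$. Choose $\eta$ with $(1-\eta)\alpha>m-1$, and take $z=N/\Pi$ in (8). Then $\delta z^m=o(N)$, so $q_N\le(\Pi+o(1))^N/N!$. Let $\varepsilon\to0$.

(b) Here $\delta\le\exp(-e^{c'J})$, which settles the case $h_-+h_+\ge1$. Otherwise Lemma 3.3 supplies $N-o(N)$ points that are more than $v$ apart. For such a point $x$ with cell $I$,

$$-\log\pi_I\ge c(1-\varepsilon')|x|^\beta-C_\varepsilon,$$

where $\varepsilon'\to0$ as $\varepsilon\to0$. By the separation, the sum of $|x|^\beta$ over the points is at least $(1-o(1))(v/2)^\beta N^{1+\beta}/(1+\beta)$. Insert this in (6) and let $\varepsilon\to0$.

(c) Fix $0<\gamma'<\gamma$ and $\zeta>0$, and put $z=N^{1+\gamma'}$. The cells at distance less than $\zeta N$ from the origin carry at most $1+6\zeta N/v$ points. For them, use $\pi_I^{\nu_I}/\nu_I!\le e^{\pi_I}$. The other cells satisfy $z\sum\pi_I=O(N)$, and $\delta z^m\to0$. So (7) gives

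$$q_N\le e^{O(N)}z^{-N(1-6\zeta/v)}.$$

Let $\zeta\to0$ and $\gamma'\to\gamma$.

(d) Now $\delta=O(N^{-(1-\eta)(s-1)})$. Take $z=N^\theta$ in (8), with

$$\theta=\min\Big\{1,\frac{1+(1-\eta)(s-1)}{m}\Big\}.$$

This gives $q_N\le e^{O(N)}N^{-\theta N}$. Let $\eta\to0$.

We turn to the lower bounds. Given the window at time $0$, the vector $(Z_1,\dots,Z_N)$ has density $\prod_{k=1}^N\kappa p(\xi_k)$.

For (a), fix $X>0$ and a small $\epsilon>0$. Place the initial window in $[-X-\epsilon,-X]$, and require $-X<Z_1<\dots<Z_N<X$ with $Z_1+X$ and all gaps at most $\epsilon$. By (4), $p(\xi_k)\ge(1-\epsilon')p(Z_k)$, where $\epsilon'\to0$ as $\epsilon\to0$. The order statistics of $N$ independent points with density proportional to $p$ on $[-X,X]$ meet the gap requirement with probability tending to one. Hence, for large $N$,

$$q_N\ge \frac{c'}{N!}\Big(\kappa(1-\epsilon')\int_{-X}^Xp\Big)^N .$$

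Let $\epsilon\to0$ and then $X\to\infty$.

For (b)–(d) we may take $K\ge0$. Place the initial window within distance $1$ of $-vN/2$. Let each increment of $Z$ exceed the value required in $E_1(N,K)$ by less than $\epsilon$. These increments fill a set of volume $\epsilon^N$, and by (4),

$$|\xi_k-v(k-N/2)|\le\epsilon N+C .$$

Under N1, summing $-\log p(\xi_k)$ and letting $\epsilon\to0$ gives (b). Under N2 each $p(\xi_k)$ is at least $N^{-1-\gamma-o(1)}$, which gives (c). Under N3 we obtain $q_{N,K}\ge N^{-(1+o(1))N}$.

For $s<m$ there is a cheaper way to stall. Let $j_*=\lceil N/m\rceil$ and let $K_0$ be large. For $0\le j\le j_*$ require

$$-\xi_{jm}\in K_0(4m)^{j_*-j}\,[1,2],$$

and place all other $\xi_k$ with $1-m\le k\le mj_*$ in $[0,1]$. Each window preceding one of $\xi_1,\dots,\xi_N$ contains exactly one negative entry $-x$, with $x\ge4mK_0$. Its mean is at most $1-x/m$, while the next value is at least $-x/(2m)$. Thus $Y_k\ge2K_0-1>\hat\sigma+K$ for all $k\le N$. By N3, this configuration has probability at least $e^{-O(N)}(j_*!)^{-s}$, which completes (d). ∎

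**Remark 3.1** Under N3, the logarithmic moments of all orders $\alpha<s-1$ are finite. For $m\ge2$, part (d) with $s<m$ close to $m$ shows that $m-1$ in part (a) cannot be replaced by any smaller number.

### 3.3 The Stall Probability for Gaussian Noise

In this subsection $\xi_k\sim N(0,1)$. For variance $\sigma^2$, replace $\hat\sigma$ by $\hat\sigma/\sigma$. We write $n=N+1$, and $\rho<1$ denotes a constant that may change from line to line.

Let $d=B'(1)=(m-1)/3$ and $\ell=N+1+2d$. Define

$$\sum_{i\ge1}u_iz^{i-1}=\frac1{(1-z)B(z)},\qquad R_k=u_1+\dots+u_k .$$

By (3), all $u_i$ are positive. Since $1/B$ is analytic beyond the unit circle, $u_i=1+O(\rho^i)$ and $R_k=k+d+O(\rho^k)$. Hence the limit

$$\Lambda=\lim_{h\to\infty}\frac{R_1\cdots R_h}{h!\,h^d}$$

exists and is positive. Put

$$C_m=\frac{(m+1)^{(m+1)/2}}{2\,m^{m/2}\Lambda^2},\qquad c_m=\frac{2(m-1)(m+2)(2m+1)}{135}.$$

Let $T$ be the covariance matrix of $(Z_1,\dots,Z_n)$. Let $A=T^{-1}$ have row sums $t_i$, and put $\tau=\sum t_i$. Let $M$ be the inverse covariance matrix of the $N$ increments $y_k=Z_{k+1}-Z_k$.

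Splitting $A$ into $\operatorname{diag}(t_i)$ and a matrix with zero row sums, and integrating out a common shift of all coordinates, we get $\det A=\tau\det M$ and $M=M^\circ+D$. The matrices $M^\circ$ and $D$ are symmetric, and for $k\le l$,

$$M^\circ_{kl}=\frac{(t_1+\dots+t_k)(t_{l+1}+\dots+t_n)}{\tau},\qquad D_{kl}=-\sum_{i\le k,\ j>l}A_{ij}. \tag{9}$$

**Lemma 3.4** *For large $n$ the following hold.*

*(i) $t_i=t_{n+1-i}$, and $t_i=u_i+O(\rho^n)$ for $i\le3n/4$. Also $|D_{kl}|\le C\rho^{|k-l|}$.*

*(ii) Uniformly in $k\le l$, both $M_{kl}$ and $M^\circ_{kl}$ are of exact order $k(n-l)/n$.*

*(iii) $\det T\sim\kappa^{-2n}m^m/(m+1)^{m-1}$.*

**Proof.** (i) Let $\mathbf B$ and $\mathbf G$ be the semi-infinite lower triangular Toeplitz matrices of $B$ and $1/B$. Then $T$ is a corner of $\mathbf B^T\mathbf B$, whose inverse is $A^\infty=\mathbf G\mathbf G^T$. The entries of $A^\infty$ are $O(\rho^{|i-j|})$, and its row sums are $u_i$.

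The matrix $T$ is banded, and its eigenvalues are bounded away from zero. For $j\le3n/4$, the truncated $j$th column of $A^\infty$ solves $Tx=e_j$ up to $O(\rho^n)$. It therefore equals the $j$th column of $A$ up to $O(\rho^n)$. Since $A$ is invariant under reversal of the indices, (i) follows.

(ii) The claim for $M^\circ$ follows from (i), because the $t_i$ are bounded above and away from zero. With $j=l-k$,

$$\frac{|D_{kl}|}{M^\circ_{kl}}\le\frac{C(1+j)\rho^j}{\min\{k,n-l\}}.$$

This ratio is bounded, and it is at most $1/2$ unless $k,l$ both lie within a bounded distance of the same end. For fixed $k\le l$, (9) gives

$$M_{kl}\to\sum_{i\le k,\ j\le l}A^\infty_{ij}=\sum_{r=1}^ku_{k-r+1}u_{l-r+1}>0 .$$

The other end is symmetric.

(iii) Write $P=\kappa B=\prod_i(1-\zeta_iz)$. The $\zeta_i$ are the zeros of the monic polynomial $P^*(z)=\frac1m\sum_{j<m}(j+1)z^j$, and $P+P^*=\frac{m+1}m\sum_{j<m}z^j$. At the $m$th roots of unity $\omega\ne1$ we have $P^*(\omega)=1/(\omega-1)$. Hence

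$$\prod_{i,j}(1-\zeta_i\zeta_j)=\prod_i|P(\zeta_i)|=\Big(\frac{m+1}m\Big)^{m-1}\prod_{\omega\ne1}|P^*(\omega)|=\frac{(m+1)^{m-1}}{m^m}.$$

Now apply Theorem 2.1. ∎

The next lemma is needed for a positive margin.

**Lemma 3.5** *The vector $\psi=M\mathbf 1$ satisfies*

$$\psi_k=\tfrac12R_kR_{n-k}+O(1),\qquad \sum_{k=1}^N\psi_k=\frac{\ell^3-\ell-c_m}{12}+o(1).$$

**Proof.** Put $S_k=R_1+\dots+R_{k-1}$ and $\psi^\infty_k=(N/2+d)R_k-S_k$. Let $\mathbf C$ be the lower triangular Toeplitz matrix of $(1-z)B(z)$, so that $M^{-1}$ is a corner of $\mathbf C^T\mathbf C$. We have $(\mathbf C\psi^\infty)_k=N/2+d-(k-1)$, and hence $\mathbf C^T\mathbf C\psi^\infty=\mathbf 1$.

Expand $1/B(1-w)=1+dw+d'w^2+d''w^3+\cdots$. Up to errors $O(\rho^k)$,

$$S_k=\binom k2+d(k-1)+d',\qquad \sum_{i\le k}S_i=\binom{k+1}3+d\binom k2+d'(k-1)+d'' . \tag{10}$$

It follows that

$$\psi^\infty_k=\tfrac12k(n-k)+\tfrac12dN+d^2+d-d'+O(N\rho^k).$$

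The polynomial part is symmetric under $k\mapsto n-k$. So the vector with entries $\psi^\infty_{\min\{k,n-k\}}$ solves $M^{-1}x=\mathbf 1$ up to $O(\rho^n)$. By Lemma 3.4(ii), it equals $\psi$ up to $O(\rho^n)$.

For $k\le n/2$ we now have

$$\psi_k-\tfrac12R_kR_{n-k}=\tfrac12R_k(k+d-1)-S_k+O(\rho^n)=O(1).$$

This proves the first claim.

The same representation shows that $\sum\psi_k$ is a polynomial in $N$ plus $o(1)$, so it suffices to take $N=2j$. Inserting (10) into $2[(j+d)S_{j+1}-\sum_{k\le j}S_k]$ gives

$$\frac{\ell^3-\ell}{12}+2(d+1)d'-2d''-\frac{d(d+1)(2d+1)}3+o(1).$$

Finally, $B(1-w)=1-dw+\beta_2w^2-\beta_3w^3+\cdots$, with $\beta_2=(m-1)(m-2)/12$ and $\beta_3=(m-1)(m-2)(m-3)/60$. Thus $d'=d^2-\beta_2$ and $d''=d^3-2d\beta_2+\beta_3$, and the constant term equals $-c_m/12$. ∎

At zero margin we show that the correlations of $Z$ act only through the row sums $t_i$ and the determinant.

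**Lemma 3.6** *Let $M_\theta=M^\circ+\theta D$ and $I(\theta)=\int_{y>0}\exp(-y^TM_\theta y/2)\,dy$. Then $I(1)/I(0)\to1$.*

**Proof.** For $\theta\in[0,1]$, the matrix $M_\theta$ is positive definite, and its entries have the order given in Lemma 3.4(ii), uniformly in $\theta$. Consider the probability density proportional to the integrand. Let $\bar y$ be its mean and $\lambda=M_\theta\bar y$.

Integration by parts shows that the marginal density of $y_k$ at zero is $\lambda_k$, and that $E[y_k(M_\theta y)_k]=1$. Theorem 2.2 and the Cauchy–Schwarz inequality give $Ey_ky_l\le2\bar y_k\bar y_l$. Since $M_\theta$ has positive entries, we obtain

$$\tfrac12\le\bar y_k\lambda_k\le1 .$$

For fixed $j$, the quantity $\min\{k,j\}(n-\max\{k,j\})/k$ is nonincreasing in $k$. Hence $\lambda_l\le C(l/k)\lambda_k$ for $l\ge k$. For $k\le n/2$ it follows that

$$\lambda_k\ge c'k\sum_{k\le l\le3n/4}\frac1{\lambda_l}\ge\frac{c''k^2}{\lambda_k}\log\frac{3n}{4k}.$$

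Therefore $\bar y_k^2\le C/(k^2\log(3n/4k))$, and a symmetric bound holds for $k>n/2$. By dominated convergence, $\sum_k\bar y_k^2\to0$ uniformly in $\theta$.

Since $D$ has bounded norm, $|(\log I)'(\theta)|=\frac12|E\,y^TDy|\le C\sum_k\bar y_k^2$, which proves the lemma. ∎

**Lemma 3.7** *Let $X_1<\dots<X_n$ be the order statistics of $n$ independent standard normal variables, and let $W=\exp(-\frac12\sum_i(t_i-1)X_i^2)$. Then*

$$EW\sim\Lambda^{-2}(4\pi\log n)^d\,n^{-2d}.$$

**Proof.** Let $c'\in(0,1)$ be a lower bound for all $t_i$. Choose a fixed $i_0\ge1$ such that $\sum_{i_0<i\le n-i_0}|t_i-1|\le c'/4$. Since $X_i^2\le X_1^2+X_n^2$,

$$W\le\exp\Big(\tfrac12\big(1-\tfrac34c'\big)\sum_{i\le i_0\text{ or }i>n-i_0}X_i^2\Big).$$

The joint density of these $2i_0$ variables is at most $n^{2i_0}$ times a product of normal densities. Hence $EW^{1+\epsilon}=O(n^{2i_0})$ for some $\epsilon>0$. By Hölder's inequality, we may discard any event whose probability decays faster than every power of $n$.

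Let $h=\lfloor n/2\rfloor$, and let $\Phi$ be the normal distribution function. We restrict to

$$\max_i|X_i|\le\log n,\qquad |a-\tfrac12|\le n^{-1/3},\quad\text{where } a=\Phi(X_{h+1}).$$

There $W=(1+o(1))W_-W_+$, where $W_-=\exp(-\frac12\sum_{i\le h}(u_i-1)X_i^2)$ and $W_+$ is the mirror expression for the upper half. The two halves are independent given $a$. It suffices to prove, uniformly in $a$, that

$$E[W_-\,I\{X_1\ge-\log n\}\mid a]\sim\Lambda^{-1}(4\pi\log n)^{d/2}n^{-d}. \tag{11}$$

Write $\Phi(X_i)=aV_i$, where $V_1<\dots<V_h$ are uniform order statistics, and put $\chi(x)=e^{-x^2/2}/\Phi(x)$. Then

$$W_-=a^{R_h-h}\prod_{i\le h}V_i^{u_i-1}\prod_{i\le h}\chi(X_i)^{u_i-1}.$$

The first factor tends to $2^{-d}$. With $V_{h+1}=1$, the ratios $V_j/V_{j+1}$ are independent with densities $jx^{j-1}$. Hence the second factor has mean $\prod_{j\le h}j/R_j\sim\Lambda^{-1}h^{-d}$.

Tilt the measure by the second factor. Under the new measure, $-\log V_i=\sum_{j=i}^h\mathcal E_j/R_j$, with independent standard exponential variables $\mathcal E_j$. This sum has mean $\log(n/i)+O(1)$, and after centring it has a uniformly bounded exponential moment. So, outside an event of probability $O(e^{-c''\sqrt{\log n}})$,

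$$|\log V_i+\log n|\le\sqrt{\log n}\qquad\text{for all } i\le(\log\log n)^2 .$$

For these $i$ we then have $X_i\sim-\sqrt{2\log n}$ and $\chi(X_i)\sim\sqrt{4\pi\log n}$.

On $\{X_1\ge-\log n\}$, all $|\log\chi(X_i)|$ with $i\le h$ are $O(\log\log n)$. As $u_i-1=O(\rho^i)$ and $\sum(u_i-1)=d$, the third factor is $(1+o(1))(4\pi\log n)^{d/2}$ outside the exceptional event. On that event it is at most $(\log n)^C$. This proves (11). ∎

**Theorem 3.2** *Let $\xi_k\sim N(0,1)$.*

*(a) If $\hat\sigma>0$, then, with $v=2\hat\sigma/(m+1)$ and $\ell=N+(2m+1)/3$,*

$$q_N\sim\frac{C_m}{N^{2d+1/2}\,(N!)^2}\Big(\frac\kappa v\sqrt{\frac2\pi}\Big)^N\exp\Big(-\frac{v^2}{24}(\ell^3-\ell-c_m)\Big).$$

*Moreover, $\log q_{N,K}=-v^2\ell^3/24+O(N\log N)$ for every fixed $K$.*

*(b) If $\hat\sigma=0$, then*

$$q_N\sim C_m\,\frac{\kappa^N\,(4\pi\log N)^{d}}{N^{2d+1}\,N!}.$$

**Proof.** (a) We use the expansion behind the multivariate Mills ratio of Savage, [16]. Shifting the increments by $v\mathbf 1$ gives

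$$q_N=\frac{\exp(-\frac12v^2\sum\psi_k)}{(2\pi)^{N/2}\sqrt{\tau\det T}\,\prod_k(v\psi_k)}\;E\,e^{-U^TMU/2},$$

where the $U_k$ are independent exponential variables with rates $v\psi_k$. By Lemma 3.5, $\psi_k\asymp k(n-k)$. Lemma 3.4(ii) then gives

$$E\,U^TMU\le C\sum_{k\le l}\frac1{n\,l\,(n-k)}=O\Big(\frac{\log^2n}n\Big),$$

so the last expectation tends to one. Since $\sum_k1/(k(n-k))\to0$, we also have

$$\prod_k\psi_k\sim2^{-N}(R_1\cdots R_N)^2\sim2^{-N}\Lambda^2(N!)^2N^{2d}.$$

Together with $\tau\sim N$, Lemma 3.4(iii) and Lemma 3.5, this is the stated formula.

For $q_{N,K}$, the vector of thresholds $y^0$ differs from $v\mathbf 1$ by a constant in its first $m$ coordinates. Hence

$$\psi^Ty^0=v\sum\psi_k+O(N),\qquad (y^0)^TMy^0=v^2\sum\psi_k+O(N).$$

The vector $\psi$ is positive and $\psi^Ty$ has variance $\sum\psi_k$, so the normal tail bound for $\psi^Ty$ gives the upper estimate. Integrating the density over $y^0+(0,N^{-3})^N$ gives the lower estimate.

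(b) We have

$$q_N=(2\pi)^{-n/2}(\det T)^{-1/2}\int_{z_1<\dots<z_n}e^{-z^TAz/2}\,dz,$$

and the integral equals $\sqrt{2\pi/\tau}\,I(1)$. With $\operatorname{diag}(t_i)$ in place of $A$, it equals $\sqrt{2\pi/\tau}\,I(0)=(2\pi)^{n/2}EW/n!$. By Lemma 3.6, $q_N\sim(\det T)^{-1/2}EW/n!$. Lemmas 3.4(iii) and 3.7 complete the proof. ∎

### 3.4 The Longest Stall

We return to the algorithm, and $n$ again counts iterations.

**Theorem 3.3** *Let $\hat\sigma>0$, let the steps obey (2), and let the directions be arbitrary. For every continuous noise law,*

$$\limsup_{n\to\infty}\frac{L_n\log\log n}{\log n}\le m\quad\text{a.s.} \tag{12}$$

*The following hold almost surely on the event that the sequence $f(x_k)$ is bounded.*

*(a) If $\xi_k\sim N(0,\sigma^2)$, then for every $\varepsilon>0$ and all large $n$,*

$$\lfloor l_n-\varepsilon\rfloor\le L_n\le\lfloor l_n+\varepsilon\rfloor,\qquad l_n=\Big(\frac{6(m+1)^2\sigma^2}{\hat\sigma^2}\log n\Big)^{1/3}-\frac{2m+1}3 .$$

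*(b) Under N1,* $\;L_n\sim\Big(\dfrac{(1+\beta)(m+1)^\beta}{c\,\hat\sigma^\beta}\log n\Big)^{1/(1+\beta)}$.

*(c) Under N2,* $\;L_n\sim\dfrac{\log n}{(1+\gamma)\log\log n}$.

*(d) Under N3,* $\;L_n\sim\max\{1,m/s\}\,\dfrac{\log n}{\log\log n}$.

**Proof.** Let $\vartheta_N$ be the first $k\ge m$ at which a stall of length $N$ occurs. Then $L_n\ge N$ if and only if $\vartheta_N\le n$.

In each of the cases (a)–(d), Theorems 3.1 and 3.2 give, for every $K$,

$$\log q_{N,K}=-\Psi(N)+o(\Theta(N)).$$

In (a), after scaling to $\sigma=1$, we take $\Psi=v^2\ell^3/24$ and $\Theta=N^2$. In (b)–(d), $\Psi=\Theta$ is the rate in Theorem 3.1. Fix an integer $K\ge0$ and $\varepsilon>0$.

For large $N$, the probability that $E_k(N,-K)$ occurs for some $k\le e^{\Psi-\varepsilon\Theta}$ is at most $e^{-\varepsilon\Theta/2}$. The events $E_k(N,K)$ at indices $N+m$ apart are independent. So the probability that none of them occurs for $m\le k\le e^{\Psi+\varepsilon\Theta}$ is at most $\exp(-e^{\varepsilon\Theta/2})$.

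Both bounds are summable in $N$. By the Borel–Cantelli lemma and Lemma 3.1,

$$\log\vartheta_N=\Psi(N)+o(\Theta(N))$$

almost surely on the event that $f(x_k)$ oscillates by at most $K$. Take the union over $K$.

In case (a) this reads $\log\vartheta_N=v^2(\ell+o(1))^3/24$. Inverting this relation gives (a), and (b)–(d) follow by inversion as well.

For (12), Lemmas 3.1 and 3.2 bound the probability of a stall of length $N$ at any $k\ge m$ by $1/\lfloor N/m\rfloor!$. The same union bound gives $\log\vartheta_N\ge(1/m-o(1))N\log N$ almost surely, which is (12). ∎

The boundedness condition holds, in particular, whenever $f$ is continuous and the iterates converge. Letting $s\downarrow1$ in (d) shows that the constant in (12) is optimal.

## 4 An Example and the Correction Rule

The constant $\kappa$ in Theorem 3.1(a) does not depend on the noise, but the subexponential factors do. Let the noise be standard exponential. In the variables $\xi_{1-m},\dots,\xi_0,Y_1,\dots,Y_N$, the change of variables has Jacobian one, and

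$$\sum_{k=1-m}^N\xi_k=\frac1\kappa\sum_{i=1}^NR_iY_{N+1-i}+\sum_{j=0}^{m-1}W_j\,\xi_{-j},\qquad W_j=Nb_j+O(1).$$

Positivity of $\xi_1,\dots,\xi_N$ is automatic on the event in (1). Direct integration therefore gives

$$q_N=\frac{\kappa^N\exp(-v\sum_{i\le N}R_i)}{R_1\cdots R_N\,W_0\cdots W_{m-1}} .$$

At zero margin this is of order $\kappa^N/(N^{4d+1}N!)$, in contrast with the power $N^{2d+1}$ in Theorem 3.2(b). For $m=1$, both agree with $1/(N+1)!$.

In the implementation of [3], a positive step is forced once a stall exceeds a fixed length $m_{corr}$. Suppose that the noise density is positive and $f(x_k)$ is bounded. Then $q_{N,K}>0$ for all $N$ and $K$, so by Lemma 3.1 this correction is almost surely applied infinitely often.

The upper bounds on $L_n$ use only the fact that a zero step implies the inequality in (2). They therefore remain valid when stalls are interrupted. A limit of $(m+\varepsilon)\log k/\log\log k$ on a stall starting at $k$ is almost surely reached only finitely often, for every continuous noise law. For Gaussian noise and bounded $f(x_k)$, the same is true of the limit $\lfloor l_k+\varepsilon\rfloor+1$.

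## 5 Conclusions

A stall of the mean-sigma algorithm is an increasing run of a linearly weighted average of the noise. For Gaussian noise, this description gives the probability (1) up to a factor $1+o(1)$. When the objective values are bounded, it also confines the longest stall to two integers.

For the heavier tails considered here, the window length affects the first order term less: under N2 it has no effect at all. It reappears for logarithmic tails with $s<m$, where one very negative observation per window is the cheapest way to sustain a stall.

All results are asymptotic, with $m$ and $\hat\sigma$ fixed. We have not determined whether Theorem 3.1(a) holds at the critical order $\alpha=m-1$. Growing windows and dependent noise also remain open.
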